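# A short proof of global convergence for a modified Liu-Storey projection scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiri, Waziri and Ahmed (2023) proposed a modified Liu-Storey scheme for monotone equations with a convex constraint. They showed that if the mapping is Lipschitz continuous and a solution exists, then the residual norms have lower limit zero. We prove this theorem, under the same assumptions and for all admissible parameters, from one lemma: the residual is at most a fixed multiple of the distance moved by the line search. The spectral parameter cancels in the proof of the lemma, so it needs no upper bound. The argument uses no boundedness of sequences, no subsequences and no limiting argument by contradiction. It also shows that the scheme is well defined and that the squared residual norms are summable.

**AMS subject classifications (2020):** Primary 90C30; Secondary 65H10, 65K05.

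**Keywords:** Nonlinear monotone equations; Projection method; Line search; Liu-Storey method; Global convergence.

## 1 Introduction

This note concerns the problem of finding $x$ such that

$$F(x)=0,\qquad x\in\Phi. \tag{1}$$

Here $\Phi\subset\mathbf R^n$ is nonempty, closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbf R^n. \tag{2}$$

Large systems of this kind occur, for instance, in compressed sensing [10]. They are often solved by combining a conjugate gradient direction $d_k$ with the hyperplane projection step of Solodov and Svaiter [9]. We write $x_k$ for the iterates, $t_k$ for the step-sizes and $F_k=F(x_k)$.

Kiri, Waziri and Ahmed [5] built such a method on the Liu-Storey formula [7]. Their main theorem states that $\liminf_{k\to\infty}\|F_k\|=0$ when $F$ is Lipschitz continuous and (1) is solvable. The proof bounds the spectral parameter, passes through five lemmas and ends with a contradiction.

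Ou and Li [8] analysed a general framework. In the form restated by Jin et al. [3, Theorem 2.1], their result gives convergence without Lipschitz continuity whenever

$$F_k^Td_k\le-\tau\|F_k\|^2,\qquad \|d_k\|\le C\|F_k\|,\qquad \tau,C>0. \tag{3}$$

Jin et al. [3, Section 4] give a self-contained proof of this type, using bounded sequences, convergent subsequences and a contradiction. Hamiss et al. [2] follow a similar route for other spectral directions. For $\Phi=\mathbf R^n$ and Lipschitz $F$, Kimiaei et al. [4] obtain the best-iterate rate $O(k^{-1/2})$. They enforce an angle condition, rescale the directions so that $\|d_k\|/\|F_k\|$ is bounded on both sides, and bound the step-sizes uniformly from below.

Our aim is to prove the theorem of [5] with fewer steps. We measure the line search by the distance $t_k\|d_k\|$ that it moves, and show that this distance is at least a fixed multiple of $\|F_k\|$, however long $d_k$ may be. Each projection step then lowers the squared distance to a solution by a fixed multiple of $\|F_k\|^2$, and summation finishes the proof.

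Section 2 fixes the assumptions. Section 3 contains the algorithm and the whole proof. Section 4 compares the proof with earlier ones and credits the ideas it borrows. Section 5 gives two further uses of the estimates, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $F$ is continuous and monotone. The assumptions of [5] are the following.

(i) Problem (1) has a solution.

(ii) There is $L>0$ such that

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbf R^n. \tag{4}$$

Let $P_\Phi(x)$ be the point of $\Phi$ nearest to $x$. The only property of $P_\Phi$ that we use is the standard inequality

$$\|P_\Phi(x)-y\|\le\|x-y\|,\qquad \forall x\in\mathbf R^n,\ y\in\Phi. \tag{5}$$

## 3 Motivation, algorithm and global convergence

Fix $r>0$, $\zeta_1>0$ and $\zeta_2,\zeta_3\in(0,1)$. The search direction of [5] can be written as

$$d_k=-\gamma_kF_k+w_k, \tag{6}$$

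where $\gamma_0=1$, $w_0=0$ and, for $k\ge1$,

$$\gamma_k=\frac{\max\{\zeta_2\|s_{k-1}\|^2,\ \zeta_3\chi_k\}}{\chi_k},\qquad
w_k=\frac{(F_k^T\bar y_{k-1})\,d_{k-1}-(F_k^Td_{k-1})\,\bar y_{k-1}}{\max\{-d_{k-1}^TF_{k-1},\ \zeta_1\|\bar y_{k-1}\|\|d_{k-1}\|\}}, \tag{7}$$

with

$$s_{k-1}=x_k-x_{k-1},\qquad \bar y_{k-1}=F_k-F_{k-1}+rs_{k-1},\qquad \chi_k=s_{k-1}^T\bar y_{k-1}.$$

The two terms in (6) are orthogonal. A large $\gamma_k$ therefore turns $d_k$ towards $-F_k$, and backtracking removes any excess length. This suggests that no upper bound on $\gamma_k$ should be needed.

**Algorithm 1** (MLSTM, [5]).

**Step 0:** Take $x_0\in\Phi$, $\epsilon\ge0$, $\beta>0$, $\sigma>0$, $\rho\in(0,1)$ and $\varsigma\in(0,2)$. Put $k=0$ and $d_0=-F_0$.

**Step 1:** Stop if $\|F_k\|\le\epsilon$.

**Step 2:** Let $t_k$ be the first of the trial values $t=\beta,\beta\rho,\beta\rho^2,\dots$ that passes the test

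$$-F(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2, \tag{8}$$

and put $z_k=x_k+t_kd_k$.

**Step 3:** Stop if $z_k\in\Phi$ and $\|F(z_k)\|\le\epsilon$. Otherwise put

$$x_{k+1}=P_\Phi(x_k-\varsigma v_k),\qquad v_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}\,F(z_k). \tag{9}$$

**Step 4:** Form $d_{k+1}$ from (6) and (7), increase $k$ by one and return to Step 1.

We allow $\epsilon=0$ so that infinite runs are included. Set

$$\ell_k=\|x_k-z_k\|=t_k\|d_k\|,\qquad a=1+\frac{2}{\zeta_1\zeta_3},\qquad M=\max\Big\{\frac1{\beta\zeta_3},\ \frac{a(L+\sigma)}{\rho}\Big\}.$$

**Lemma 1.** *Let (ii) hold. Suppose that $k=0$, or that $s_{k-1}$ and $d_{k-1}$ are nonzero. Then $d_k$ is well defined. If also $F_k\ne0$, then Step 2 ends after finitely many trials, and*

$$\|F_k\|\le M\ell_k. \tag{10}$$

*Proof.* For $k\ge1$, (2) gives $\chi_k\ge r\|s_{k-1}\|^2>0$. Hence $\bar y_{k-1}\ne0$, both denominators in (7) are positive, and $\gamma_k\ge\zeta_3$. From (7) and the Cauchy-Schwarz inequality, $F_k^Tw_k=0$ and $\|w_k\|\le2\|F_k\|/\zeta_1$. These properties of $\gamma_k$ and $w_k$ also hold for $k=0$. Thus

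$$-F_k^Td_k=\gamma_k\|F_k\|^2,\qquad \zeta_3\|F_k\|\le\|d_k\|\le a\gamma_k\|F_k\|. \tag{11}$$

Let $F_k\neq0$. If $t>0$ fails (8) and $z=x_k+td_k$, then

$$\gamma_k\|F_k\|^2=(F(z)-F_k)^Td_k-F(z)^Td_k\le\big(\|F(z)-F_k\|+\sigma t\|d_k\|\big)\,\|d_k\|.$$

Bound the last factor by $a\gamma_k\|F_k\|$ and cancel $\gamma_k\|F_k\|$. With (4), this gives

$$\|F_k\|\le a\big(\|F(z)-F_k\|+\sigma t\|d_k\|\big)\le a(L+\sigma)\,t\|d_k\|. \tag{12}$$

So every sufficiently small $t>0$ passes (8), and Step 2 ends. If $t_k<\beta$, then $t=t_k/\rho$ failed, and (12) gives (10). If $t_k=\beta$, then $\ell_k\ge\beta\zeta_3\|F_k\|$ by (11), and (10) holds again. □

The next statement contains Theorem 1 of [5].

**Theorem 1.** *Let $F$ be monotone and let (i) and (ii) hold. Then Algorithm 1 is well defined. For every solution $\tilde x$ of (1), each computed iterate $x_{k+1}$ satisfies*

$$\|x_{k+1}-\tilde x\|^2\le\|x_k-\tilde x\|^2-c\|F_k\|^2,\qquad c=\frac{\varsigma(2-\varsigma)\sigma^2}{M^2(M+L)^2}. \tag{13}$$

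*If the run is infinite, then $\sum_{k\ge0}\|F_k\|^2\le\|x_0-\tilde x\|^2/c$, and in particular $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof.* Suppose that the hypothesis of Lemma 1 holds at $k$, as it does at $k=0$, and that the run does not stop in Step 1. Then $F_k\neq0$, so $\ell_k>0$ by (10). By (8), (4) and (10),

$$F(z_k)^T(x_k-z_k)\ge\sigma\ell_k^2>0,\qquad \|F(z_k)\|\le\|F_k\|+L\ell_k\le(M+L)\ell_k. \tag{14}$$

Hence $F(z_k)\ne0$, the vector $v_k$ is a positive multiple of $F(z_k)$, and

$$\|v_k\|=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|}\ge\frac{\sigma\ell_k}{M+L}\ge\frac{\sigma\|F_k\|}{M(M+L)}. \tag{15}$$

We have $v_k^T(x_k-z_k)=\|v_k\|^2$ by (9), and $v_k^T(z_k-\tilde x)\ge0$ by (2) and $F(\tilde x)=0$. Adding these gives $v_k^T(x_k-\tilde x)\ge\|v_k\|^2$. Therefore, unless the run stops in Step 3, (5) yields

$$\|x_{k+1}-\tilde x\|^2\le\|x_k-\tilde x-\varsigma v_k\|^2\le\|x_k-\tilde x\|^2-\varsigma(2-\varsigma)\|v_k\|^2. \tag{16}$$

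Together, (15) and (16) give (13).

The decrease in (13) is strict, so $s_k\ne0$. Also $d_k\ne0$, since $\ell_k>0$. The hypothesis of Lemma 1 thus holds at $k+1$, and by induction throughout the run. Summing (13) over $k$ completes the proof. □

## 4 Comparison of proofs and discussions

The proof shares three ingredients with its predecessors, and none of them is new. The projection estimate (16) goes back to Solodov and Svaiter [9]. The orthogonality behind (11) is the three-term device of Zhang, Zhou and Li [12], and both properties of $w_k$ appear in [5]. Examining the last rejected trial is the usual way to analyse a backtracking rule such as (8), which is the rule of Zhang and Zhou [11]. In particular, Hamiss et al. [2, Theorem 2] use that trial to bound $\|F_k\|^2$ by a multiple of $t_k\|d_k\|^2$.

The simplification is that, once the line search estimate has the form (10), the triangle inequality in (14) is enough to connect these ingredients. Table 1 lists the steps that disappear.

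**Table 1:** Further steps used to prove convergence of Algorithm 1

| Step | Kiri et al. [5] | Through (3), as in [3, Section 4] | Section 3 |
|---|---|---|---|
| Upper bound on $\gamma_k$ and on $\Vert d_k\Vert/\Vert F_k\Vert$ | yes | yes, to verify (3) | no |
| Separate argument that Step 2 ends | yes | yes | no |
| Boundedness of $x_k$, $d_k$, $z_k$ and $F(z_k)$ | yes | yes | no |
| Intermediate limit $t_k\Vert d_k\Vert\to0$ | yes | yes | no |
| Contradiction from $\inf_k\Vert F_k\Vert>0$ | yes | yes | no |
| Convergent subsequences | no | yes | no |

The proof also checks that $\chi_k\neq0$, which [5] leaves implicit. The route through (3) has the merit of not needing (ii), and Section 5 shows that our estimates cover that case too.

The closest work is quantitative. Inequalities of the form (13) are classical for the extragradient method [6]. A Lipschitz bound on $\|F(z_k)\|$ is used in proofs of linear convergence such as [3, Theorem 4.2], and the rate implied by (13) is the one obtained in [4]. The rate analyses in [3, 4] require an upper bound on $\|d_k\|/\|F_k\|$ and pass through a uniform lower bound on $t_k$. Section 3 needs neither. As a result, $c$ does not depend on $r$ or $\zeta_2$, whereas the bound $\gamma_k\le\max\{\zeta_2/r,\zeta_3\}$ of [5] grows without limit as $r\to0$.

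**Remark 1.** The derivation of (15) needs only two consequences of (11):

$$\|d_k\|\ge\zeta_3\|F_k\|,\qquad \cos\theta_k\ge 1/a,$$

where $\theta_k$ is the angle between $d_k$ and $-F_k$. Conditions of this kind are familiar from backtracking methods in smooth minimization [1].

Up to constants, both are also necessary for an estimate of the form (15). Let $F_k\ne0$, let $d_k\neq0$ be any direction, and let $t_k\in(0,\beta]$ pass (8). The Cauchy-Schwarz inequality gives $\|v_k\|\le\ell_k\le\beta\|d_k\|$. By (8) and (2),

$$\sigma\ell_k^2\le F(z_k)^T(x_k-z_k)\le F_k^T(x_k-z_k)=\ell_k\|F_k\|\cos\theta_k. \tag{17}$$

Hence $\|v_k\|\ge\kappa\|F_k\|$ with $\kappa>0$ forces $\|d_k\|\ge(\kappa/\beta)\|F_k\|$ and $\cos\theta_k\ge\sigma\kappa$.

## 5 Application of the estimates

The results of this section are not needed for Theorem 1.

**Corollary 1.** *Let the assumptions of Theorem 1 hold. If $\epsilon>0$, then Algorithm 1 stops after at most $\|x_0-\tilde x\|^2/(c\epsilon^2)$ updates (9). If the run is infinite, then $\{x_k\}$ converges to a solution of (1).*

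*Proof.* By (13), each update lowers $\|x_k-\tilde x\|^2$ by more than $c\epsilon^2$, which gives the first claim. In an infinite run, (13) shows that $\{x_k\}\subset\Phi$ is bounded, so it has a cluster point $\bar x\in\Phi$. Since $F_k\to0$, we have $F(\bar x)=0$. By (13) with $\tilde x=\bar x$, the sequence $\|x_k-\bar x\|$ decreases, and so it tends to zero. □

The next conclusion is already a consequence of the framework in [8], as restated in [3, Theorem 2.1]. We include it to show that the cancellation of $\gamma_k$ does not depend on (ii).

**Proposition 1.** *Let $F$ be continuous and monotone, and let (i) hold. Then Algorithm 1 is well defined, and $\|F_k\|\to0$ in every infinite run.*

*Proof.* Neither (11) nor the first inequality in (12) uses (ii). When $F_k\ne0$, that inequality and continuity show that Step 2 ends, and (11) gives $\ell_k>0$. The first part of (14) then shows that $v_k\ne0$. So (16) and the induction hold as before.

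In an infinite run, (16) shows that $\{x_k\}$ is bounded and $v_k\to0$. By (17), $\ell_k\le\|F_k\|/\sigma$, so $\{\ell_k\}$ is bounded. The points $x_k$, $z_k$ and $z_k'=x_k+(t_k/\rho)d_k$ therefore lie in one closed ball, on which $F$ is bounded and uniformly continuous. Consequently $\sigma\ell_k^2\le\|v_k\|\|F(z_k)\|\to0$. The two cases at the end of the proof of Lemma 1 give

$$\|F_k\|\le\max\Big\{\frac{\ell_k}{\beta\zeta_3},\ a\Big(\|F(z_k')-F_k\|+\frac{\sigma\ell_k}{\rho}\Big)\Big\}.$$

The right side tends to zero because $\|z_k'-x_k\|=\ell_k/\rho\to0$. □

## 6 Conclusion

For a solvable problem (1) with a monotone Lipschitz mapping, global convergence of the scheme of Kiri, Waziri and Ahmed follows from the estimate $\|F_k\|\le M\|x_k-z_k\|$ and the Solodov-Svaiter projection inequality. The proof works one iteration at a time and needs no upper bound on the spectral parameter. It covers the full parameter range of [5] and yields square-summable residual norms in place of a vanishing lower limit.
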